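# A Short Proof of the Greedy Guarantee for Multiple Scenario-based Sensor Selection

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the selection of sensors for a discrete-time fractional-order system that follows one of finitely many scenarios, each with a positive definite prior covariance and white measurement noise. Pequito, Clark and Pappas proposed a bisection algorithm for the worst-case log det estimation error, and bounded the number of sensors it selects through the theory of submodular covering. We give a short, self-contained proof of their bound, after correcting two misprints in the algorithm. The proof needs one determinant identity and the inequality of arithmetic and geometric means. It applies at every error level, and gives a slightly sharper bound and a running time smaller by a factor equal to the state dimension. We also show, with one family of diagonal systems, that the problem is NP-hard when the number of scenarios is part of the input. With the known hardness of set cover, the same family shows that the coefficient of the logarithm in the bound cannot be lowered in polynomial time unless P=NP.**

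## I. INTRODUCTION

Sensors often have to be placed before one knows which of several models will describe the plant. In electroencephalography, for instance, the same electrodes must serve several tasks, each with its own fractional-order dynamics. Pequito, Clark and Pappas [1] study this situation through the largest log det estimation error over $N$ scenarios. Their algorithm adapts the SATURATE scheme of Krause, McMahan, Guestrin and Gupta [2]: it bisects on an error level, and adds sensors greedily until that level is met. Their main guarantee, [1, Theorem 3], states that the number of sensors added is within a logarithmic factor of the minimum, and bounds the running time.

The proof in [1] rests on three earlier results. The log det error is supermodular, as shown in [3] for systems without process noise and in [4] with it. Supermodularity survives truncation [5] and averaging. Finally, Wolsey's theorem [6], originally proved by linear programming duality, bounds the greedy solution of a submodular covering problem. The shortest complete argument known to us replaces duality by the geometric decay argument of [7], [8], but keeps the other steps; see [9] for a recent account of these tools.

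Here we go directly from the covariance matrix to the one inequality that the decay argument needs. That inequality comes from the classical Hadamard–Fischer inequality [10, Section 7.8], whose textbook proof is included. The use of Hadamard's inequality on information gains is not new, and appears for example in [11]. The decay argument is also classical, and the idea of reducing from hitting set is taken from [1], [2]. What we offer is a shorter route through known ideas.

Specifically, for the model of Section II: (*i*) we prove [1, Theorem 3], in slightly stronger form, without invoking any result on set functions; (*ii*) we give one hitting set reduction that establishes hardness for both the budgeted and the covering problem; and (*iii*) we use it, with a theorem of Dinur and Steurer, to show that the coefficient of the logarithm is optimal unless P=NP.

Section II fixes the model, and Section III contains the results. The proof of (*i*) consists of identity (3), Lemma 1 and the proof of Theorem 2. Section IV gives an example and a comparison with the earlier proofs, and Section V concludes.

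## II. PROBLEM STATEMENT

Write $[n]=\{1,\dots,n\}$ and fix a horizon $k\ge1$. In scenario $i\in[N]$, the state $x_t\in\mathbb R^n$ and the output satisfy

$$
\Delta_i x_{t+1}=A_ix_t+w^i_t,\qquad y_t=\mathbb I(J)x_t+v^i_t. \tag{1}
$$

Here $\mathbb I(J)$ is the diagonal zero-one matrix that selects the sensors $J\subseteq[n]$, and $\Delta_i$ applies the fractional difference of order $\alpha_{ij}>0$ to coordinate $j$. The unknown $z=(x_0,w^i_0,\dots,w^i_{k-1})$ has dimension $p=n(k+1)$ and covariance $C_i\succ0$. The measurement noise is white, is uncorrelated with $z$, and has covariance $\sigma_i^2I$ with $\sigma_i>0$.

Solving (1) gives $x_t=L^i_tz$, where $L^i_t=[G^i_t,\dots,G^i_0,\mathbf 0]$ and

$$
G^i_0=I,\qquad G^i_{t+1}=\sum_{s=0}^{t}B^i_sG^i_{t-s}.
$$

The coefficients are $B^i_0=A_i+\operatorname{diag}_j(\alpha_{ij})$ and $B^i_s=\operatorname{diag}_j\big((-1)^s\binom{\alpha_{ij}}{s+1}\big)$ for $s\ge1$. (In [1] the term $\operatorname{diag}_j(\alpha_{ij})$ is absorbed into $A_i$. Our results hold under either convention.)

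Let $H_{ij}$ be the $(k+1)\times p$ matrix formed by the $j$th rows of $L^i_0,\dots,L^i_k$, divided by $\sigma_i$. Let $H_{iJ}$ stack these matrices over $j\in J$. The best linear estimate of $z$ from $y_0,\dots,y_k$ has error covariance

$$
\Sigma_i(J)=\big(C_i^{-1}+H_{iJ}^\intercal H_{iJ}\big)^{-1}, \tag{2}
$$

which is [1, Eq. (6)] rewritten by the matrix inversion lemma. The *log det error* is $F_i(J)=\ln\det\Sigma_i(J)$.

If $J$ and $S$ are disjoint, then $\Sigma_i(J\cup S)^{-1}=\Sigma_i(J)^{-1}+H_{iS}^\intercal H_{iS}$. Multiplying by $\Sigma_i(J)$ and using $\det(I+XY)=\det(I+YX)$, we obtain

$$
F_i(J)-F_i(J\cup S)=\ln\det\big(I+H_{iS}\Sigma_i(J)H_{iS}^\intercal\big)\ \ge\ 0. \tag{3}
$$

In particular, adding sensors never increases $F_i$.

### A. Scenario-based Sensor Placement

Given a budget $r$, the design problem is

$$
\text{minimize }\ f(J)=\max_{i\in[N]}F_i(J)\quad\text{subject to }\ |J|\le r. \tag{$\mathcal P$}
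$$

Given a level $c\in\mathbb R$, put $\bar F^c(J)=\frac1N\sum_i\max\{F_i(J),c\}$. The associated covering problem is

$$
\text{minimize }\ |J|\quad\text{subject to }\ \bar F^c(J)=\bar F^c([n]). \tag{$\mathcal Q_c$}
$$

These are the problems $\mathcal P_1$ and $\mathcal P_4$ of [1]. When $c\ge f([n])$, the constraint of $\mathcal Q_c$ is equivalent to $f(J)\le c$, and $\mathcal Q_c$ is also the problem $\mathcal P_3$ of [1].

Define the *target* of scenario $i$, its *excess*, and the *total excess* by

$$
\tau_i=\max\{c,F_i([n])\},\qquad e_i(J)=\max\{F_i(J)-\tau_i,0\},\qquad d(J)=\sum_{i=1}^Ne_i(J).
$$

Since $F_i(J)\ge F_i([n])$, we have

$$
d(J)=N\big(\bar F^c(J)-\bar F^c([n])\big). \tag{4}
$$

Thus $J$ is feasible for $\mathcal Q_c$ exactly when $d(J)=0$.

## III. MAIN RESULTS

We treat hardness in Section III-A, the determinant inequality in Section III-B, and the guarantee and its optimality in Section III-C. Theorem 2 does not depend on Section III-A.

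### A. Computational Complexity

*Theorem 1:* Let $N$ be part of the input. The following hold even when $k=1$, all orders equal one, and the scenarios differ only in their diagonal matrices $A_i$.

(*i*) It is NP-hard to decide whether the optimal value of $\mathcal P$ is negative. Unless P=NP, no polynomial-time algorithm always returns a feasible set whose value has the sign of the optimal value. Hence none achieves a multiplicative guarantee, whatever the factor $\gamma(n)>0$.

(*ii*) The problem $\mathcal Q_0$ is NP-hard. ⋄

*Proof:* Given nonempty sets $E_1,\dots,E_N\subseteq[n]$, it is NP-hard to decide whether some set of at most $r$ elements meets all of them [12]. Take $k=1$, $\alpha_{ij}=1$, $C_i=4I$ and $\sigma_i=2$. Choose $A_i$ so that $G^i_1=\operatorname{diag}_j(a_{ij})$, where $a_{ij}=2\cdot4^n$ for $j\in E_i$ and $a_{ij}=0$ otherwise. These data have polynomial length.

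Distinct sensors observe disjoint coordinates of $z$. Therefore $I+H_{iJ}C_iH_{iJ}^\intercal$ is block diagonal, with blocks

$$
\begin{pmatrix}2&a_{ij}\\ a_{ij}&2+a_{ij}^2\end{pmatrix},\qquad j\in J,
$$

of determinant $4+a_{ij}^2$. Since $F_i(\emptyset)=2n\ln4$, identity (3) gives

$$
F_i(J)=(2n-|J|)\ln4-|J\cap E_i|\,\ln(1+4^{2n}). \tag{5}
$$

Consequently,

$$
F_i(J)<0\ \text{ if } J\cap E_i\ne\emptyset,\qquad F_i(J)\ge n\ln4\ \text{ otherwise}. \tag{6}
$$

So $f(J)$ is negative on hitting sets and positive on all other sets, which proves (*i*). Also $f([n])<0$, so the feasible sets of $\mathcal Q_0$ are exactly the hitting sets, which proves (*ii*). ■

This result corresponds to Theorems 1 and 2 of [1]. The first of these writes its guarantee in the form suited to maximization, and we have stated (*i*) so that the direction does not matter. The reduction in [1] takes the observability matrix to vanish when $J$ misses $E_i$, although its first block always contains $\mathbb I(J)$. Formula (5) accounts for that contribution.

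### B. A Determinant Inequality

For $j\notin J$, let $g_{ij}(J)=F_i(J)-F_i(J\cup\{j\})\ge0$ be the gain of sensor $j$ in scenario $i$.

*Lemma 1:* If $J$ and $S$ are disjoint, then

$$
F_i(J)-F_i(J\cup S)\le\sum_{j\in S}g_{ij}(J).
$$

*Proof:* We may assume $S\neq\emptyset$. Let $P=I+H_{iS}\Sigma_i(J)H_{iS}^\intercal$, and let $D$ be its block diagonal part, with one block per sensor. By (3), the two sides are $\ln\det P$ and $\ln\det D$. The matrix $D^{-1/2}PD^{-1/2}$ is positive definite and has ones on its diagonal. Its eigenvalues therefore have arithmetic mean one, so their product $\det P/\det D$ is at most one. ■

### C. The Algorithm and Its Guarantee

---

**Algorithm 1** (Pequito, Clark and Pappas [1])

**Input:** the scenarios, a budget $r$ and a tolerance $\varepsilon>0$.

1. Set $c_{\max}=\max_iF_i(\emptyset)$ and $c_{\min}=\min_iF_i([n])$.
2. While $c_{\max}-c_{\min}\ge\varepsilon$:
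   - Set $c=(c_{\max}+c_{\min})/2$ and $J=\emptyset$.
   - *Greedy pass:* while $d(J)>0$, add to $J$ a sensor $j\notin J$ that minimizes $d(J\cup\{j\})$.
   - If $|J|>r$, set $c_{\min}=c$; otherwise set $c_{\max}=c$.

**Output:** the last level $c$ and its set $J$.

---

The printed version in [1] continues the pass while $\bar F^c(J)\ge c$, which always holds, and it maximizes the change in $\bar F^c$ instead of minimizing it. We have corrected both misprints. By (4), the pass is then the greedy rule for $\mathcal Q_c$ to which [1] applies Wolsey's theorem.

If $d(\emptyset)=0$, the pass returns the empty set, which is optimal. The next theorem covers every other case.

*Theorem 2:* Let $c\in\mathbb R$ be any level with $d(\emptyset)>0$, and let $S^*$ be optimal for $\mathcal Q_c$. The greedy pass produces sets $\emptyset=S^0\subset\dots\subset S^T=S'$, with $T\le n$ and $S'$ feasible for $\mathcal Q_c$. They satisfy

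$$
|S'|\ \le\ 1+|S^*|\ln R\ \le\ (1+\ln R)\,|S^*|, \tag{7}
$$

where

$$
R=\frac{\bar F^c([n])-\bar F^c(\emptyset)}{\bar F^c([n])-\bar F^c(S^{T-1})}.
$$

Moreover, if the initial bisection interval has length $W\ge\varepsilon$, then Algorithm 1 uses $\mathcal O\big(Nk^3n^4(1+\ln(W/\varepsilon))\big)$ operations, where arithmetic operations and logarithms have unit cost. ⋄

*Proof:* Since $d([n])=0$, the pass stops at a feasible set after $T\le n$ steps. Put $m=|S^*|\ge1$. Let $J$ be any set with $d(J)>0$, and put $S=S^*\setminus J$. We abbreviate $e_i=e_i(J)$ and $g_{ij}=g_{ij}(J)$.

We have $F_i(J\cup S)\le F_i(S^*)\le\tau_i$, so Lemma 1 gives $e_i\le\sum_{j\in S}g_{ij}$. It follows that

$$
e_i\le\sum_{j\in S}\min\{e_i,g_{ij}\},
$$

because either some term on the right equals $e_i$, or every term equals $g_{ij}$. Now $\min\{e_i,g_{ij}\}$ is exactly the amount by which sensor $j$ lowers the excess of scenario $i$. Summing over $i$ gives

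$$
d(J)\le\sum_{j\in S}\big(d(J)-d(J\cup\{j\})\big). \tag{8}
$$

The sum has at most $m$ terms, so each greedy step removes at least a fraction $1/m$ of the total excess. As $1-1/m\le\exp(-1/m)$, we obtain

$$
0<d(S^{T-1})\le\exp\!\Big(-\frac{T-1}{m}\Big)\,d(\emptyset).
$$

By (4), $R=d(\emptyset)/d(S^{T-1})$. Taking logarithms gives $T\le1+m\ln R$, which proves (7).

For the running time, the matrices $H_{ij}$ and $C_i^{-1}$ and the values $F_i(\emptyset)$ and $F_i([n])$ are computed once, in $\mathcal O(Np^3)$ operations. At each greedy step and for each scenario, form $\Sigma_i(J)$, $F_i(J)$ and $I+H_{i[n]}\Sigma_i(J)H_{i[n]}^\intercal$ in $\mathcal O(p^3)$ operations. By (3), the log determinants of the diagonal blocks of the last matrix give all the gains $g_{ij}(J)$, at a further cost of $\mathcal O(nk^3)$. A pass thus costs $\mathcal O(Nnp^3)=\mathcal O(Nk^3n^4)$, and there are at most $1+\log_2(W/\varepsilon)$ passes. ■

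Theorem 2 contains [1, Theorem 3]. That theorem asserts the weaker bound $(1+\ln R)|S^*|$ for positive levels near the optimal value, and the running time $\mathcal O(Nk^3n^5|\ln\varepsilon|)$ with the dependence on $W$ suppressed.

To show that the logarithm cannot be improved, we use the following theorem of Dinur and Steurer [13, Corollary 1.5]: for every $\beta\in(0,1)$, it is NP-hard to approximate set cover within a factor $(1-\beta)\ln s$, where $s$ is the size of the instance. Set cover with $N\le s$ elements is hitting set with $N$ sets. Hence approximating hitting set within $(1-\beta)\ln N$ is NP-hard as well.

*Theorem 3:* Fix $b\ge0$ and $\eta\in(0,1)$, and let $R$ be as in Theorem 2. Unless P=NP, no polynomial-time algorithm returns, on every instance of $\mathcal Q_0$ with $d(\emptyset)>0$, a feasible set of size at most $\big(b+(1-\eta)\ln R\big)|S^*|$. ⋄

*Proof:* In the instances of Theorem 1, $d(\emptyset)=2Nn\ln4$. By (6), every infeasible set has total excess at least $n\ln4$, so $R\le2N$. Such an algorithm would therefore approximate hitting set within $b+(1-\eta)\ln(2N)$. This is at most $(1-\eta/2)\ln N$ once $N$ exceeds a constant $N_0$. Instances with $N\le N_0$ are solved exactly by trying all sets of at most $N_0$ elements. The theorem of Dinur and Steurer then gives P=NP. ■

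*Remark:* Theorem 4 of [1] excludes the factor $1+\ln R-\delta(n)$. Whenever $\delta(n)>0$, this needs no complexity assumption. Indeed, take $N=1$ and $E_1=[n]$ in the construction above. Then $|S^*|=T=R=1$, and that factor would require a feasible set with fewer than one sensor. For this reason, Theorem 3 concerns the coefficient of the logarithm and allows any additive constant.

## IV. EXAMPLES AND DISCUSSION

A small example shows why the proof works with the total excess. In the construction of Theorem 1, take $n=N=2$, $E_1=\{1\}$ and $E_2=\{2\}$. Either sensor alone lowers the worst-case error $f$ by $\ln4$, while the pair lowers it by $2\ln4+\ln257$. So Lemma 1 fails for $f$. At level $c=0$, however, the total excess starts at $8\ln4$ and either sensor lowers it by $5\ln4$, in agreement with (8). Here $T=|S^*|=2$ and $R=8/3$, and the two bounds in (7) are about $2.96$ and $3.96$.

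Next, we make precise what has been simplified. Written out in full, the shortest earlier argument known to us has five steps:

1. Express the gains as log determinants.
2. Prove diminishing returns by comparing two nested sensor sets, through the order reversal of matrix inversion or through conditional entropy.
3. Prove that truncation and averaging preserve diminishing returns.
4. Enumerate an optimal set and telescope along it to reach (8).
5. Deduce geometric decay.

We keep steps 1 and 5. Steps 2 and 4 become one application of the inequality of arithmetic and geometric means, at the current set $J$. Step 3 becomes the one-sentence observation before (8), since only a sum of nonnegative numbers has to be truncated. The gains of a sensor at two different sets are never compared.

The saving lies in the derivation, not in a weaker property. Taken over all $J$ and $S$, Lemma 1 is equivalent to the supermodularity of $F_i$ [7]. Its proof is specific to the log det error, whereas Wolsey's theorem applies to all monotone submodular functions.

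Finally, Theorem 2, like the result it reproves, bounds the number of sensors at a given level. If $c$ is at least the optimal value of $\mathcal P$ and $d(\emptyset)>0$, then $|S^*|\le r$, and the pass achieves $f(S')\le c$ with at most $1+r\ln R$ sensors. The theorem does not assert that the bisection converges to the optimal value of $\mathcal P$.

## V. CONCLUSIONS AND FUTURE RESEARCH

We proved the greedy guarantee of [1] directly from the error covariance, with a slightly better cardinality bound and a smaller operation count. One family of diagonal systems established the hardness of the problem and, with [13], the optimality of the coefficient of the logarithm unless P=NP.

The proof of (7) uses nothing about the dynamics beyond (2), so it applies to any linear model with an error covariance of that form. It would be interesting to identify classes of fractional-order systems for which $R$ can be bounded in advance from the coupling matrices and the fractional orders.
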